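# A Semi-Algebraic Description of Discrete Naive Bayes Models with $s$ Hidden Classes, in Degree $s^{\Theta(s^2)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete Naive Bayes model with $s$ hidden classes consists of the probability tables of nonnegative rank at most $s$. We construct a semi-algebraic description of this model for every $s$, every number of observable variables and all finite sets of values, without genericity assumptions. It combines rank conditions of degree at most $s+1$ with a formula in the marginals of at most $2s-1$ variables. This formula has polynomial size for fixed $s$, and its degree is $s^{O(s^2)}$ whatever the size of the table. We also prove that the order $2s-1$ cannot be lowered, and that for large tables every description has degree $s^{\Omega(s^2)}$.

## 1 Introduction

The Naive Bayes model $NB_s$ is the set of mixtures of $s$ product distributions. Its parametrization does not tell us which distributions belong to it. For that purpose one wants a description by polynomial equations and inequalities in the observable probabilities alone.

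The case $s=2$ is treated in [Auvray *et al.*, 2006] by means of equations and of inequalities on the marginals of three variables (see section 2.2 for a caveat). That paper asks for an extension to any number of classes. A description of $NB_2$ by flattening ranks and supermodularity is given in [Allman *et al.*, 2015]. Beyond two classes, published descriptions cover special cases, such as two variables and three classes [Kubjas *et al.*, 2015], three binary variables and three classes [Seigal and Montúfar, 2018], and nonsingular parameters when each variable has $s$ values [Allman *et al.*, 2014]. The Zariski closure of $NB_s$ is cut out in a degree that depends only on $s$ [Draisma and Kuttler, 2014], but that result gives neither an explicit bound nor inequalities.

The closest work for general $s$ is algorithmic. Improving on [Arora *et al.*, 2012], [Moitra, 2016] expresses nonnegative matrix rank at most $s$ with $2s^2$ real unknowns. For two observable variables, our upper bound on the degree can be deduced from this. In [Wang and Yuan, 2026], the nonnegative rank of a tensor is computed using fewer than $2R^2$ unknowns, provided that a nonnegative decomposition of length $R$ is supplied. A description of $NB_s$ cannot assume such a decomposition, and $R$ is not bounded in terms of $s$. As for lower bounds, nonnegative matrix factorizations satisfy a universality theorem [Shitov, 2016], and minimal tensor decompositions may need a number field of degree at least $\lfloor R/2\rfloor!$ [Wang and Yuan, 2026].

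In this paper, we describe $NB_s$ for all $s$ and all table sizes, and we determine how large the degree has to be. If $D(s)$ is the least degree that suffices for all table sizes, we obtain

$$\log D(s)=\Theta(s^2\log s). \tag{1}$$

The lower bound already holds for two variables, and appears to be new in that case too.

Section 2 fixes the notations and introduces the rank conditions. Section 3 reduces the search for parameters to one matrix of size at most $s\times s$. Section 4 eliminates this matrix and proves the two optimality statements. Section 5 concludes, and the appendix proves two lemmas needed for the lower bound.

## 2 Discrete Naive Bayes models

Let $X=\{1,\dots,n\}$ be the set of observable variables. Variable $i$ takes its values in a finite nonempty set $v(i)$, and we regard these sets as disjoint. The list of their sizes is the *format*, and $m=\sum_i|v(i)|$. A distribution $p$ belongs to $NB_s$ if

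$$p(x_1\cdots x_n)=\sum_{t=1}^s\omega_t\prod_{i=1}^n\theta_t(x_i), \tag{2}$$

where $\omega$ is a probability vector and each $\theta_t$ restricts to a probability vector on each $v(i)$. The set $NB_s$ is compact and contains $NB_r$ for $r\le s$. If a distribution satisfies (2) with parameters that are merely nonnegative, it still belongs to $NB_s$: discard the zero terms and normalize the others.

A *formula* is a finite Boolean combination of *atoms* $f>0$ and $f=0$, where $f$ is a real polynomial. Its degree is the largest degree of these polynomials. A *description* of $NB_s$ in a given format is a formula whose solution set in the probability simplex is $NB_s$.

### 2.1 Notations

A *word* is an assignment of values to some of the variables. Its length $|a|$ is the number of assigned variables, and $p(a)$ is its marginal probability. Thus $p(a)$ is linear in $p$, and $p(\emptyset)=1$. The union of two words on disjoint sets of variables is written $ab$. A word is *short* if its length is at most $s-1$.

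Let $W$ be the set of all words. For $I\subseteq W$ and $0\le k\le n$, let $I_{\le k}$ consist of the words of $I$ that involve only the variables $1,\dots,k$. Let $I_{>k}$ consist of those that involve only $k+1,\dots,n$. Define

$$H_k=\big(p(ab)\big)_{a\in W_{\le k},\ b\in W_{>k}}, \tag{3}$$

and let $\bar H_k$ be the submatrix whose rows and columns are indexed by short words. Our *rank conditions* are

$$\operatorname{rank}H_k=\operatorname{rank}\bar H_k\le s\qquad(1\le k<n). \tag{4}$$

For each $k$, they say that for some $\rho\le s$ all minors of size $\rho+1$ of $H_k$ vanish and some minor of size $\rho$ of $\bar H_k$ does not. Hence (4) is a formula of degree at most $s+1$.

### 2.2 Illustration

Let $s=2$ and let $p$ be uniform on the four binary triples with even sum. A product distribution supported on these triples is a point mass, so $p\notin NB_2$. The matrix $H_1$ has rank 2. The variables are pairwise independent, so $\bar H_1$ has rank 1. It is therefore the equality in (4) that excludes $p$.

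This distribution satisfies conditions (76)–(79) of [Auvray *et al.*, 2006], because each of their terms contains a central moment of order one or two. Theorem 4.1 of that paper thus needs an additional condition for distributions that are pairwise but not mutually independent. We do not use that theorem.

### 2.3 Bases of short words

Suppose that a vector $\theta(x)\in\mathbb R^r$ is attached to each value $x$. For a word $a$, let $\theta^a$ be the entrywise product of the vectors attached to its values, with $\theta^\emptyset=\mathbf 1$, the all-ones vector.

The next lemma is a form of an argument used to identify mixtures of products; see [Chen and Moitra, 2019] and [Gordon and Schulman, 2022].

**Lemma 2.1** *There are sets $I,J$ of at most $r$ words, each containing $\emptyset$ and only words of length at most $r-1$, with the following property for $0\le k\le n$. The family $(\theta^a)_{a\in I_{\le k}}$ is a basis of*

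$$L_k=\operatorname{span}\{\theta^a:a\in W_{\le k}\},$$

*and $(\theta^b)_{b\in J_{>k}}$ is a basis of $\operatorname{span}\{\theta^b:b\in W_{>k}\}$.*

**Proof.** Start with $I_{\le0}=\{\emptyset\}$. Entrywise multiplication by $\theta(x)$ is linear, so $L_k$ is spanned by the vectors $\theta^a$ and $\theta^{ax}$ with $a\in I_{\le k-1}$ and $x\in v(k)$. We can therefore extend $I_{\le k-1}$ to $I_{\le k}$ by adding some of the words $ax$. The final set has at most $r$ elements and contains all initial segments of its words. Their lengths are thus at most $r-1$. Reversing the order of the variables gives $J$. ■

A set $J$ of short words is *spanning* for $p$ if, for $1\le k<n$, the columns of $\bar H_k$ indexed by $J_{>k}$ span the column space of $\bar H_k$.

**Corollary 2.2** *Suppose that $r\le s$ and that $p(a)=\sum_{t=1}^r\omega_t\theta^a_t$ for all words $a$, with real parameters of arbitrary signs. Then (4) holds, and the set $J$ of lemma 2.1 is spanning.*

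**Proof.** We have $p(ab)=\sum_t\omega_t\theta^a_t\theta^b_t$. The rows $I_{\le k}$ therefore span the row space of $H_k$, and the columns $J_{>k}$ span its column space. It follows that $H_k$ has the same rank as its submatrix indexed by $I_{\le k}\times J_{>k}$. This submatrix lies in $\bar H_k$ and has at most $s$ rows. ■

## 3 Inversion of the parametrization

The number of parameters in (2) grows with the format, and they need not be identifiable. We show that, once one small matrix is fixed, the parameters of the different values can be chosen independently of each other by solving linear systems. The argument uses the reconstruction of a table from bases of rows and columns, familiar from stochastic automata [Carlyle and Paz, 1971] and tensor trains [Oseledets and Tyrtyshnikov, 2010].

A *frame* is a pair $(I,J)$ of sets of at most $s$ short words, both containing $\emptyset$. Put $r=|I|$. A real matrix $U$ with rows indexed by $I$ and columns by $1,\dots,r$ is *admissible* if

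$$\det U\ne0,\qquad U_{\emptyset,t}\ge0\ \ (1\le t\le r),\qquad \sum_{t=1}^rU_{a,t}=p(a)\ \ (a\in I). \tag{5}$$

For $y\in\mathbb R^r$, put $T(y)=U\operatorname{diag}(y)U^{-1}$. To each value $x\in v(k)$ we associate the following linear equations in $y$:

$$T(y)_{a,a'}=0\qquad(a\in I_{\le k-1},\ a'\in I\setminus I_{\le k}), \tag{6}$$

$$\sum_{a'\in I_{\le k}}T(y)_{a,a'}\,p(a'b)=p(axb)\qquad(a\in I_{\le k-1},\ b\in J_{>k}). \tag{7}$$

All the words in these equations have length at most $2s-1$.

**Proposition 3.1** *A distribution $p$ belongs to $NB_s$ if and only if it satisfies (4) and there exist a frame $(I,J)$ with $J$ spanning and an admissible matrix $U$ such that, for each value $x$, the system (6)–(7) has a solution $y\ge0$.*

### 3.1 From the parameters to $U$

Let $p\in NB_s$ and take a representation (2) with the least possible number $r$ of classes. All its weights are positive. Let $I,J$ be given by lemma 2.1. By corollary 2.2, condition (4) holds and $J$ is spanning.

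We claim that $L_n=\mathbb R^r$. Otherwise some $c\neq0$ is orthogonal to every $\theta^a$. In particular $\sum_tc_t=0$, so $c$ has a positive entry. Replacing $\omega$ by $\omega-\tau c$ does not change $p$. For $\tau=\min\{\omega_t/c_t:c_t>0\}$, the weights stay nonnegative and one of them vanishes. This contradicts the choice of $r$.

Hence $|I|=r$, and the matrix $U_{a,t}=\omega_t\theta^a_t$ is admissible. Let $x\in v(k)$ and $y=\theta(x)\ge 0$. For $a\in I_{\le k-1}$ we can write

$$\theta^{ax}=\sum_{a'\in I_{\le k}}c_{a'}\theta^{a'}. \tag{8}$$

Row $a$ of $U\operatorname{diag}(y)$ is $(\omega_t\theta^{ax}_t)_t$. By (8), row $a$ of $T(y)$ consists of the coefficients $c_{a'}$ and of zeros outside $I_{\le k}$. This is (6). Multiplying coordinate $t$ of (8) by $\omega_t\theta^b_t$ and summing over $t$ gives (7).

### 3.2 From $U$ to the parameters

Suppose that the conditions of the proposition hold. For each value $x$, choose any solution $y(x)\ge0$ and write $T_x=T(y(x))$.

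For $k<n$, the columns $J_{>k}$ span the column space of $H_k$, because $J$ is spanning and (4) holds. The same is true for $k=n$, since $W_{>n}=\{\emptyset\}$. Equation (7) states a linear relation between rows of $H_k$ on the columns $J_{>k}$. The relation thus holds on all columns:

$$\sum_{a'\in I_{\le k}}(T_x)_{a,a'}\,p(a'b)=p(axb)\qquad(a\in I_{\le k-1},\ b\in W_{>k}). \tag{9}$$

Fix a configuration $x_1\cdots x_n$. We prove by downward induction on $k$ that

$$\big(T_{x_{k+1}}\cdots T_{x_n}U\mathbf 1\big)_a=p(ax_{k+1}\cdots x_n)\qquad(a\in I_{\le k}). \tag{10}$$

For $k=n$ this is part of (5). To pass from $k$ to $k-1$, multiply the vector on the left by row $a\in I_{\le k-1}$ of $T_{x_k}$. By (6), only its coordinates in $I_{\le k}$ contribute. The inductive hypothesis and (9), with $b=x_{k+1}\cdots x_n$, then give $p(ax_k\cdots x_n)$.

For $k=0$ and $a=\emptyset$, the factors $U^{-1}U$ in (10) cancel and we obtain

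$$p(x_1\cdots x_n)=\sum_{t=1}^rU_{\emptyset,t}\prod_{i=1}^ny_t(x_i). \tag{11}$$

All the parameters are nonnegative, so $p\in NB_s$. This proves proposition 3.1. ■

## 4 A semi-algebraic description of $NB_s$

We can now state the main result.

**Theorem 4.1** *There are absolute constants $C,c>0$, and numbers $C_s$ depending only on $s$, such that the following statements hold for $s\ge2$.*

1. *In every format one can construct a formula $\Phi$ in the marginals $p(a)$ with $|a|\le2s-1$ such that, for every distribution $p$,*

$$p\in NB_s\iff p\text{ satisfies (4) and }\Phi. \tag{12}$$

   *The formula $\Phi$ has degree at most $s^{Cs^2}$ and at most $C_s\,m^{Cs^2}$ atoms.*

2. *For $n\ge2s-1$ binary variables, no condition on the marginals of at most $2s-2$ variables can replace $\Phi$ in (12).*

3. *Let $s$ be sufficiently large. If one variable has at least $s^2$ values and another has at least $2s$, then every description of $NB_s$ has degree at least $s^{cs^2}$.*

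Statements 1 and 3 give (1). Statement 3 places no restriction on the number of polynomials or on the coordinates they involve. We prove the three statements in turn.

### 4.1 Elimination of the parameters

We use the following consequence of the local quantifier elimination theorem of [Basu, 1999]. The degree bound goes back to [Basu *et al.*, 1996].

**Theorem 4.2 (Basu)** *Let $F(u,w)$ be a formula with $N$ atoms and of degree at most $d$, where $d\geq2$. Suppose that $u$ consists of $\kappa\ge1$ real variables and that each polynomial involves at most $\tau$ of the variables $w$. Then one can compute a formula in $w$ that is equivalent to $\exists u\,F(u,w)$, has degree $d^{O(\kappa)}$, and has at most $C(\kappa,d,\tau)N^{O(\kappa)}$ atoms. The constants in the exponents are absolute.*

Fix a frame and a value $x$. We first eliminate $y$. After multiplication by $\det U$, equations (6)–(7) take the form $\Gamma y=h$, with at most $2s^2$ equations and at most $s$ unknowns. The entries of $\Gamma$ and $h$ are polynomials of degree at most $s+1$ in the entries of $U$ and in at most $2s^2$ marginals.

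By Carathéodory's theorem for cones, if there is a solution $y\geq0$, then there is one supported on linearly independent columns of $\Gamma$. So such a solution exists if and only if $h=0$, or there are a set $P$ of rows and a set $Q$ of columns, with $|P|=|Q|\ge1$, such that

$$\Delta\ne0,\qquad \Delta\zeta\ge0,\qquad \Gamma_{\cdot Q}\,\zeta=\Delta h, \tag{13}$$

where $\Delta=\det\Gamma_{PQ}$ and $\zeta=\operatorname{adj}(\Gamma_{PQ})h_P$. This use of Cramer's rule follows [Moitra, 2016]. The resulting formula has degree at most $2s(s+1)$, and its number of atoms is bounded in terms of $s$.

Take the conjunction of (5) and of these formulas for all $m$ values. It has $O_s(m)$ atoms, and its only unknowns besides the marginals are the at most $s^2$ entries of $U$. We eliminate them by theorem 4.2, with $d=2s(s+1)$ and $\tau=2s^2$. This gives a formula $\Phi_{I,J}$ of degree $s^{O(s^2)}$ with $O_s(m^{O(s^2)})$ atoms. Put

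$$\Phi=\bigvee_{\text{frames }(I,J)}\big(J\text{ is spanning}\ \wedge\ \Phi_{I,J}\big). \tag{14}$$

The set $J$ is spanning if and only if, for each $k$ and some $\rho\le s$, all minors of size $\rho+1$ of $\bar H_k$ vanish and some minor of size $\rho$ with columns in $J_{>k}$ does not. There are at most $(m+1)^{s-1}$ short words. Hence the number of these minors and the number of frames are both $O_s(m^{O(s^2)})$. The formula $\Phi$ therefore has the stated size and degree, and (12) follows from proposition 3.1. This proves statement 1. ■

### 4.2 The order $2s-1$ is necessary

For $\omega,\tau\in\mathbb R^s$, consider the table (2) in which class $t$ assigns $\tau_t$ to the value 1 and $1-\tau_t$ to the value 0 of every variable. Its marginals of at most $2s-2$ variables are determined by the moments

$$\sum_t\omega_t\tau_t^d\qquad(0\le d\le2s-2). \tag{15}$$

Start from $\omega_t=1/s$ and $0=\tau_1<\tau_2<\dots<\tau_s<1$. This gives a strictly positive distribution $p\in NB_s$.

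The Jacobian of (15) with respect to $(\omega_1,\dots,\omega_s,\tau_2,\dots,\tau_s)$ is invertible. Indeed, a vector in its left kernel is a polynomial of degree at most $2s-2$ with a zero at $\tau_1$ and double zeros at $\tau_2,\dots,\tau_s$. By the implicit function theorem, there are arbitrarily close parameters $(\omega',\tau')$ with $\tau_1'<0$ and the same moments. If they are close enough, they define a strictly positive distribution $p'$. It satisfies (4) by corollary 2.2.

It remains to show that $p'\notin NB_s$. For $0\le i,j<s$, let $a_i$ assign 1 to the variables $1,\dots,i$, and let $b_j$ assign 1 to $s+1,\dots,s+j$. Let $x$ be the value 1 of variable $s$. Put $P=(p'(a_ib_j))$ and $P_x=(p'(a_ixb_j))$. With the Vandermonde matrix $V=((\tau'_t)^j)_{t,j}$, we have

$$P=V^{\mathsf T}\operatorname{diag}(\omega')V,\qquad P_x=V^{\mathsf T}\operatorname{diag}(\omega')\operatorname{diag}(\tau')V. \tag{16}$$

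So $P$ is invertible and $P^{-1}P_x$ has the negative eigenvalue $\tau'_1$.

A representation (2) of $p'$ with nonnegative parameters would give $P=YZ$ and $P_x=Y\operatorname{diag}(\theta(x))Z$, where $Y_{it}=\omega_t\theta_t^{a_i}$ and $Z_{tj}=\theta_t^{b_j}$. These square matrices would be invertible, and $P^{-1}P_x$ would have the nonnegative eigenvalues $\theta_t(x)$. This contradiction proves statement 2. ■

### 4.3 The degree $s^{\Omega(s^2)}$ is necessary

We construct two-parameter families of matrices in which the model is concentrated near a curve $\beta=\alpha^\gamma$ with $|\gamma|$ very large.

The nonnegative rank $\operatorname{rank}_+M$ of a nonnegative matrix $M$ is the least number of nonnegative vectors generating a cone that contains its rows. Write $|M|$ for the sum of the entries. If $M\neq0$, then $M/|M|\in NB_s$ if and only if $\operatorname{rank}_+M\le s$.

A *test* of size $\mu$ consists of vectors $\lambda^-,\lambda^+,l,u\in\mathbb R^\mu$ such that

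$$0\le\lambda^-\le\lambda^+,\qquad l\le u,\qquad l\le\sigma\mathbf 1,\qquad u\ge-\sigma\mathbf 1,\qquad\text{where }\sigma=\sum_j\lambda_j^+. \tag{17}$$

A $\mu\times\mu$ matrix $A$ *passes* the test if there is a vector $\lambda$ with $\lambda^-\le\lambda\le\lambda^+$ and $l\le A\lambda\le u$.

The next two lemmas are proved in the appendix. The first encodes $\mu^2$ unknowns and any number of tests with only $10\mu$ classes.

**Lemma 4.3** *To each list of $q$ tests of size $\mu$ one can associate a nonnegative $(10\mu+q)\times19\mu$ matrix $M$, depending affinely on the coordinates of the tests, such that $\operatorname{rank}_+M\le10\mu$ if and only if some $A\in[-1,1]^{\mu\times\mu}$ passes all the tests.*

The second shows that a single test can constrain a long product. Let $\mu=2N+1$ and $0<\varepsilon<1$. For $z\in[\frac12,2]^{N\times N}$, define $A^\varepsilon(z)\in[-1,1]^{\mu\times\mu}$ by

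$$A^\varepsilon(z)_{ij}=\tfrac12(-1)^j\varepsilon^{(i-j)^2}B_{ij},\qquad B_{ij}=\begin{cases}z_{i/2,\,j/2}&\text{if $i$ and $j$ are even,}\\1&\text{otherwise.}\end{cases} \tag{18}$$

A *chain* is a nonempty subset of $\{1,\dots,N\}^2$ that can be listed so that both coordinates increase strictly.

**Lemma 4.4** *For each chain $S$ and each $\varepsilon\in(0,1)$, there is a test with the following properties for all $z\in[\frac12,2]^{N\times N}$. If $\prod_{e\in S}z_e=1$, then $A^\varepsilon(z)$ passes it. If $A^\varepsilon(z)$ passes it, then $|\prod_{e\in S}z_e-1|\le K_N\varepsilon^2$, where $K_N$ depends only on $N$.*

We also need the following theorem of [Alon and Vu, 1997].

**Theorem 4.5 (Alon and Vu)** *Let $\chi(k)$ be the largest absolute value of an entry of the inverse of an invertible $k\times k$ matrix with entries in $\{0,1\}$. Then $\chi(k)=k^{(1/2+o(1))k}$.*

**A system of products.** Put $k=\lfloor(s-10)/60\rfloor$, $N=3k$ and $\mu=6k+1$, so that $10\mu\le s$. After permuting rows and columns, theorem 4.5 gives an invertible $k\times k$ matrix $G$ with entries in $\{0,1\}$ and $|(G^{-1})_{11}|=\chi(k)$. Set

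$$\gamma=\big(-(G^{-1})_{11}\big)^k,\qquad\text{so that}\qquad|\gamma|=s^{(1/7200+o(1))s^2}. \tag{19}$$

For $0\le b\le k$ and $1\le j\le k$, let $\langle b,j\rangle=(b+j,\,2b+j)$. These are distinct elements of $\{1,\dots,N\}^2$. For $1\le b,t\le k$, let $S_{b,t}$ consist of the elements $\langle b,j\rangle$ with $G_{tj}=1$, together with $\langle b-1,1\rangle$ if $t=1$. Each $S_{b,t}$ is a chain, because $\langle b-1,1\rangle=(b,2b-1)$ precedes $\langle b,1\rangle=(b+1,2b+1)$ in both coordinates.

Consider the equations

$$z_{\langle0,1\rangle}=\alpha,\qquad z_{\langle k,1\rangle}=\beta, \tag{20}$$

$$\prod_{e\in S_{b,t}}z_e=1\qquad(1\le b,t\le k). \tag{21}$$

In terms of the vectors $\xi_b=(\log z_{\langle b,j\rangle})_j$, equations (21) read

$$G\xi_b=-(\xi_{b-1})_1\,(1,0,\dots,0)^{\mathsf T}\qquad(1\le b\le k). \tag{22}$$

Hence (20) and (21) imply $\beta=\alpha^\gamma$. Conversely, the solution of (22) is linear in $\log\alpha$. There is therefore an open interval $\Omega$ containing 1 such that, for $\alpha\in\Omega$ and $\beta=\alpha^\gamma$, equations (20) and (21) have a solution in $(\frac12,2)^{N\times N}$.

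**A family of matrices.** For $(\alpha,\beta)\in[\frac12,2]^2$ and $\varepsilon\in(0,1)$, take the following tests.

- The $k^2$ tests of lemma 4.4 for the chains $S_{b,t}$.
- One test for each $1\le j\le\mu$, in which $\lambda^-=\lambda^+$ is the $j$th unit vector. Its interval $[l_i,u_i]$ is the range of $A^\varepsilon(z)_{ij}$ over all $z\in[\frac12,2]^{N\times N}$ satisfying (20).

The tests of the second kind satisfy (17) and depend affinely on $(\alpha,\beta)$. A matrix passes all of them exactly when it equals $A^\varepsilon(z)$ for some such $z$.

Let $M_\varepsilon(\alpha,\beta)$ be the direct sum of the matrix given by lemma 4.3 and an identity matrix of size $s-10\mu$. Nonnegative rank is additive on direct sums, since vectors used for rows of different blocks have disjoint supports. So $\operatorname{rank}_+M_\varepsilon(\alpha,\beta)\le s$ exactly when all the tests can be passed.

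The size of $M_\varepsilon$ is $(s+\mu+k^2)\times(s+9\mu)$, which is at most $s^2\times2s$. We regard it as a table in the format of statement 3 by padding it with zeros and giving fixed values to the other variables. This does not affect membership in $NB_s$. Put

$$\Sigma_\varepsilon=\Big\{(\alpha,\beta)\in[\tfrac12,2]^2:\ M_\varepsilon(\alpha,\beta)/|M_\varepsilon(\alpha,\beta)|\in NB_s\Big\}. \tag{23}$$

This set is compact. By lemmas 4.3 and 4.4, it contains $(\alpha,\alpha^\gamma)$ for every $\alpha\in\Omega$. Let $\beta_\varepsilon(\alpha)$ be the largest $\beta$ with $(\alpha,\beta)\in\Sigma_\varepsilon$. The same lemmas show that each point of $\Sigma_\varepsilon$ comes from a $z$ that satisfies (20) exactly and (22) up to $O_N(\varepsilon^2)$. Consequently,

$$\lim_{\varepsilon\to0}\beta_\varepsilon(\alpha)=\alpha^\gamma\in(\tfrac12,2)\qquad(\alpha\in\Omega). \tag{24}$$

**The degree.** Suppose that $NB_s$ has a description with polynomials $f_1,\dots,f_L$ of degree at most $D$, where $D$ is an integer smaller than $|\gamma|$. The functions

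$$F_{i,\varepsilon}(\alpha,\beta)=|M_\varepsilon|^D f_i\big(M_\varepsilon/|M_\varepsilon|\big) \tag{25}$$

are polynomials of degree at most $D$ in $(\alpha,\beta)$. On $[\frac12,2]^2$, their signs determine membership in $\Sigma_\varepsilon$.

Fix $L(D+1)^2$ distinct points $\alpha\in\Omega$. For small $\varepsilon$, each point $(\alpha,\beta_\varepsilon(\alpha))$ lies in $\Sigma_\varepsilon$ and in the interior of the square, while the points just above it are outside $\Sigma_\varepsilon$. Some $F_{i,\varepsilon}$ that is not the zero polynomial must vanish there, since otherwise all the signs would be locally constant. By the pigeonhole principle, one nonzero $F_{i,\varepsilon}$ vanishes at $(D+1)^2$ of these points.

Choose a sequence $\varepsilon\to0$ along which the corresponding set of $\alpha$'s is constant. Scale the polynomials so that their coefficient vectors have norm 1, and pass to a convergent subsequence. By (24), the limit is a nonzero polynomial $\sum_{i+j\le D}c_{ij}\alpha^i\beta^j$ such that

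$$\sum_{i+j\le D}c_{ij}\,\alpha^{i+\gamma j}=0 \tag{26}$$

for $(D+1)^2$ distinct positive values of $\alpha$.

The exponents $i+\gamma j$ are distinct because $D<|\gamma|$. By Rolle's theorem and induction, a nontrivial combination of $q$ distinct real powers has at most $q-1$ positive zeros. Since (26) has at most $(D+1)^2$ terms, we have a contradiction. Every description thus has degree at least $|\gamma|$. By (19), statement 3 holds for any fixed $0<c<1/7200$. ■

## 5 Conclusion

We have described $NB_s$ for every number of hidden classes and every format. Apart from rank conditions, the description involves only the marginals of $2s-1$ variables, and this order is exact. Its degree is independent of the format and optimal up to the constant in the exponent.

Conditions (4)–(7) and (13) are explicit, whereas the final elimination of $U$ relies on a general algorithm. Statement 3 shows that no other method can produce a description of small degree for large $s$.

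Two questions remain open. The first is the best constant in (1), which we have not tried to optimize. The second is the growth of the degree when all variables are binary, since our lower bound uses variables with many values.

## 6 Appendix

**Proof of lemma 4.3.** We divide the $19\mu$ columns into $\mu$ *grids*, each a copy of $\mathbb Z_4\times\mathbb Z_4$, and $\mu$ *triples*. A grid has eight *lines*, namely the sets $\{a\}\times\mathbb Z_4$ and $\mathbb Z_4\times\{b\}$. In grid $j$, denote their indicator vectors by $e_{j,a}$ and $e'_{j,b}$.

Let $f_i^+$ and $f_i^-$ equal $(1,0,1)$ and $(0,1,1)$ on triple $i$, and zero elsewhere. The symbol $[c_i,c_i',c_i'']$ denotes the vector that vanishes on the grids and equals $(c_i,c_i',c_i'')$ on triple $i$, for every $i$.

The matrix $M$ has $10\mu$ *base rows*. They are the $2\mu$ vectors $f_i^\pm$ and one row for each line of each grid:

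$$e_{j,0}+[2,2,2],\qquad e'_{j,0}+[1,1,0],\qquad e_{j,a},\ e'_{j,a}\quad(a=1,2,3). \tag{27}$$

Each test contributes the row

$$\sum_j\Big(\lambda_j^-e_{j,0}+(\lambda_j^+-\lambda_j^-)\sum_{a\in\mathbb Z_4}e_{j,a}\Big)+[\sigma+u_i,\ \sigma-l_i,\ u_i-l_i]. \tag{28}$$

This row is linear in the test, and it is nonnegative by (17).

For $A\in[-1,1]^{\mu\times\mu}$, define the nonnegative vectors

$$g_j=e_{j,0}+[1+A_{ij},\ 1-A_{ij},\ 0]. \tag{29}$$

Let $K(A)$ be the cone generated by the base rows, with each $e_{j,0}+[2,2,2]$ replaced by $g_j$. It has $10\mu$ generators. It contains all base rows, because

$$e_{j,0}+[2,2,2]=g_j+\sum_i\big((1-A_{ij})f_i^++(1+A_{ij})f_i^-\big). \tag{30}$$

*First claim: $K(A)$ contains the row (28) if and only if $A$ passes the test.*

Try to write (28) as a combination of the generators, and let $\lambda_j$ be the coefficient of $g_j$. The entries on grid $j$ agree exactly when the generators of the four lines $e'_{j,b}$ have coefficient $\lambda_j^+-\lambda_j$, and those of the three lines $e_{j,a}$ with $a\ne0$ have coefficient $\lambda_j-\lambda_j^-$. All these coefficients are nonnegative exactly when $\lambda^-\le\lambda\le\lambda^+$.

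The contribution of these generators to triple $i$ is $(\sigma+(A\lambda)_i,\ \sigma-(A\lambda)_i,\ 0)$. What remains of (28) is

$$\sum_i\Big(\big(u_i-(A\lambda)_i\big)f_i^++\big((A\lambda)_i-l_i\big)f_i^-\Big). \tag{31}$$

The vectors $f_i^\pm$ are linearly independent, so this lies in their cone exactly when $l\le A\lambda\le u$. The first claim follows.

*Second claim: a cone that has at most $10\mu$ nonnegative generators and contains the base rows is contained in some $K(A)$.*

Fix a nonnegative representation of each base row. A generator used in a row has its support inside the support of that row.

The row $f_i^+$ uses a generator supported in triple $i$, with positive first entry and zero second entry. The row $f_i^-$ uses one with zero first entry and positive second entry. This gives $2\mu$ distinct generators that vanish on the grids.

In each grid, say that the cell $(a,b)$ is *owned* by $\{a\}\times\mathbb Z_4$ if $b-a\in\{0,1\}$, and by $\mathbb Z_4\times\{b\}$ otherwise. Every cell has one owner, and every line owns two cells. For a line $\ell$, let $\mathcal G_\ell$ be the set of generators whose support on the grids lies inside $\ell$ and contains a cell owned by $\ell$. The base row of $\ell$ shows that each of its two owned cells lies in the support of a member of $\mathcal G_\ell$.

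The sets $\mathcal G_\ell$ are pairwise disjoint. Indeed, two distinct lines share at most one cell, and they cannot both own it. Since there are $8\mu$ lines, each $\mathcal G_\ell$ has exactly one member, and we have found all the generators.

The member of $\mathcal G_\ell$ is positive at both cells owned by $\ell$, so it cannot be used in any other base row. Each $f_i^\pm$ can use only the generator found for it, which we may scale to equal $f_i^\pm$. After scaling, the generator in $\mathcal G_\ell$ is therefore the base row of $\ell$ minus a nonnegative combination of the $f_i^\pm$.

This combination is zero if the base row vanishes on the third entry of every triple. The only remaining generators are thus

$$e_{j,0}+[2,2,2]-\sum_i\big(Z_{ij}^+f_i^++Z_{ij}^-f_i^-\big), \tag{32}$$

where $Z_{ij}^\pm\ge0$ and, by nonnegativity, $Z_{ij}^++Z_{ij}^-\le2$. Put $A_{ij}=Z_{ij}^--1\in[-1,1]$. By (30), the vector (32) equals

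$$g_j+\sum_i(2-Z_{ij}^+-Z_{ij}^-)f_i^+,$$

which lies in $K(A)$. This proves the second claim.

If $A$ passes all the tests, then $K(A)$ contains the rows of $M$, so $\operatorname{rank}_+M\le10\mu$. Conversely, if $\operatorname{rank}_+M\le10\mu$, the second claim gives a cone $K(A)$ containing the rows of $M$. By the first claim, $A$ passes all the tests. ■

**Proof of lemma 4.4.** The exponents $(i-j)^2$ form a Monge array. As in the classical transportation problem, rows and columns can then be rescaled so that the entries along a given staircase dominate.

List $S$ in increasing order as $(a_1,b_1),\dots,(a_q,b_q)$ and put $h=2q-1$. Define the strictly increasing sequences

$$\begin{aligned}(i_1,\dots,i_h)&=(2a_1,\ 2a_1+1,\ \dots,\ 2a_{q-1},\ 2a_{q-1}+1,\ 2a_q),\\(j_0,\dots,j_h)&=(2b_1,\ 2b_1+1,\ \dots,\ 2b_q,\ 2b_q+1).\end{aligned} \tag{33}$$

For $1\le\rho\le h$, the indices $j_{\rho-1}$ and $j_\rho$ have opposite parities, and $B_{i_\rho,j_\rho}=1$. The number $w_\rho=B_{i_\rho,j_{\rho-1}}$ equals $z_{a_t,b_t}$ if $\rho=2t-1$, and equals 1 if $\rho$ is even. Hence

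$$w_1\cdots w_h=\prod_{e\in S}z_e. \tag{34}$$

Put $\varphi_0=0$ and $\varphi_c=\varphi_{c-1}+(i_c-j_{c-1})^2-(i_c-j_c)^2$ for $1\le c\le h$. The numbers $E_\rho(c)=(i_\rho-j_c)^2+\varphi_c$ satisfy

$$E_\rho(c)-E_\rho(c-1)=2(i_c-i_\rho)(j_c-j_{c-1}). \tag{35}$$

This difference is at most $-2$ for $c<\rho$, is zero for $c=\rho$, and is at least $2$ for $c>\rho$. So $E_\rho$ takes its minimum $\psi_\rho$ at $c=\rho-1$ and $c=\rho$, and is at least $\psi_\rho+2$ elsewhere.

Choose $\lambda^-$ and $\lambda^+$ so that the allowed vectors $\lambda$ vanish outside $\{j_0,\dots,j_h\}$ and are given there by

$$\lambda_{j_c}=\varepsilon^{\varphi_c}\nu_c,\qquad\nu_0=\nu_h=1,\qquad0\le\nu_c\le2^N\quad(0<c<h). \tag{36}$$

For such a vector and $A=A^\varepsilon(z)$, we have

$$(A\lambda)_{i_\rho}=\tfrac12(-1)^{j_\rho}\varepsilon^{\psi_\rho}\big(\nu_\rho-w_\rho\nu_{\rho-1}+\delta_\rho\big),\qquad|\delta_\rho|\le\eta:=\mu2^{N+1}\varepsilon^2. \tag{37}$$

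Complete the test by setting $u_{i_\rho}=\frac12\varepsilon^{\psi_\rho}\eta$, $u_i=\sigma$ for all other rows, and $l=-u$. Then (17) holds. The constraints on the other rows are always satisfied, since $|A_{ij}|\le1$.

Suppose that the product (34) equals 1. The choice $\nu_c=w_1\cdots w_c$ satisfies (36), because $q\le N$. By (37), $A$ passes the test.

Suppose instead that $A$ passes the test. By (37), $|\nu_\rho-w_\rho\nu_{\rho-1}|\le2\eta$ for every $\rho$. The errors $d_\rho=|\nu_\rho-w_1\cdots w_\rho|$ thus satisfy $d_0=0$ and $d_\rho\le2d_{\rho-1}+2\eta$. Since $\nu_h=1$ and $h\le\mu$, we obtain

$$\Big|1-\prod_{e\in S}z_e\Big|=d_h\le2^{\mu+1}\eta,$$

which has the form $K_N\varepsilon^2$. ■

## References

[Allman *et al.*, 2014] E. S. Allman, J. A. Rhodes, and A. Taylor. A semialgebraic description of the general Markov model on phylogenetic trees. *SIAM Journal on Discrete Mathematics*, 28:736–755, 2014.

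[Allman *et al.*, 2015] E. S. Allman, J. A. Rhodes, B. Sturmfels, and P. Zwiernik. Tensors of nonnegative rank two. *Linear Algebra and its Applications*, 473:37–53, 2015.

[Alon and Vu, 1997] N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79:133–160, 1997.

[Arora *et al.*, 2012] S. Arora, R. Ge, R. Kannan, and A. Moitra. Computing a nonnegative matrix factorization – provably. In *Proceedings of the 44th ACM Symposium on Theory of Computing*, 2012.

[Auvray *et al.*, 2006] V. Auvray, P. Geurts, and L. Wehenkel. A semi-algebraic description of discrete Naive Bayes models with two hidden classes. In *Proceedings of the 9th International Symposium on Artificial Intelligence and Mathematics*, 2006.

[Basu, 1999] S. Basu. New results on quantifier elimination over real closed fields and applications to constraint databases. *Journal of the ACM*, 46:537–555, 1999.

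[Basu *et al.*, 1996] S. Basu, R. Pollack, and M.-F. Roy. On the combinatorial and algebraic complexity of quantifier elimination. *Journal of the ACM*, 43:1002–1045, 1996.

[Carlyle and Paz, 1971] J. W. Carlyle and A. Paz. Realizations by stochastic finite automata. *Journal of Computer and System Sciences*, 5:26–40, 1971.

[Chen and Moitra, 2019] S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. In *Proceedings of the 51st ACM Symposium on Theory of Computing*, 2019.

[Draisma and Kuttler, 2014] J. Draisma and J. Kuttler. Bounded-rank tensors are defined in bounded degree. *Duke Mathematical Journal*, 163:35–63, 2014.

[Gordon and Schulman, 2022] S. L. Gordon and L. J. Schulman. Hadamard extensions and the identification of mixtures of product distributions. *IEEE Transactions on Information Theory*, 68, 2022.

[Kubjas *et al.*, 2015] K. Kubjas, E. Robeva, and B. Sturmfels. Fixed points of the EM algorithm and nonnegative rank boundaries. *The Annals of Statistics*, 43:422–461, 2015.

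[Moitra, 2016] A. Moitra. An almost optimal algorithm for computing nonnegative rank. *SIAM Journal on Computing*, 45:156–173, 2016.

[Oseledets and Tyrtyshnikov, 2010] I. Oseledets and E. Tyrtyshnikov. TT-cross approximation for multidimensional arrays. *Linear Algebra and its Applications*, 432:70–88, 2010.

[Seigal and Montúfar, 2018] A. Seigal and G. Montúfar. Mixtures and products in two graphical models. *Journal of Algebraic Statistics*, 9:1–20, 2018.

[Shitov, 2016] Y. Shitov. A universality theorem for nonnegative matrix factorizations. arXiv:1606.09068, 2016.

[Wang and Yuan, 2026] H. Wang and M. Yuan. Structure and exact certification of nonnegative tensor decompositions. arXiv:2610.32787, 2026.
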